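# Entry into Oceanic Games: How Much Decentralization Shapley Sharing Can Lose

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamics of the pool formation game of Kiayias, Koutsoupias, Markakis and Tsamopoulos, where a pool earns a fixed reward if its stake reaches a threshold $h$. For large players with stakes in $(h/4,h)$ and a large ocean of small players, they showed that Shapley sharing has equilibria whose number of pools is within a ratio $4/3+\epsilon$ of the optimum. We determine how much of this guarantee survives the entry of new players.

Start with ocean pools of size $lh$, let finitely many players enter, and allow strictly improving moves in an adversarial order. In the limit of a large ocean, the supremum of the reachable ratios is exactly the largest root $\Lambda$ of $(\ln\Lambda)/\Lambda=(\ln l)/l$. Hence a constant fraction of the pools can be lost if and only if $l<e$. For $l=4/3$ the root is $11.19\ldots$, and in suitable games a single newcomer suffices to approach it.

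In the atomic model, we construct almost optimal equilibria, with all pools but one exactly at the threshold, where the order of moves does not matter. Once one newcomer joins her best pool, best-response dynamics always end with two pools. Under proportional sharing, no improving move reduces the number of winning pools.

## 1 Introduction

In Proof of Stake blockchains, stakeholders who cannot afford a validator on their own combine their stake into pools. The rule that divides a pool's reward determines which pools are stable, and therefore how decentralized the system is.

Kiayias et al. [2025] analyze this situation as an oceanic game, in which a few large players coexist with a continuum of small ones. They measure decentralization by the number of pools that reach the validator threshold. Proportional sharing has Price of Stability 1. Their main theorem is that the Shapley value is not far behind, with a tight bound of $4/3$ when the ocean is large and the large players hold more than a quarter of the threshold.

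The same games also have very bad equilibria, such as the grand coalition. Kiayias et al. focus on the best one because they expect the dynamics to favor decentralized outcomes, and they leave the study of those dynamics open. Since anyone can join a permissionless system, a basic test is whether a good equilibrium stays good after somebody enters.

### 1.1 Our contribution

We address the following question.

> *If the system starts at a good equilibrium and a few players enter, how many pools can selfish moves destroy?*

Normalize the threshold to 1, and call the optimal number of winning pools divided by the actual number the *ratio* of a partition. For $l>1$, let $\Lambda(l)$ be the largest solution of
$$\frac{\ln \Lambda}{\Lambda}=\frac{\ln l}{l},$$
and put $\Lambda(1)=\infty$. This function decreases on $[1,e]$ and equals $l$ for $l\ge e$. For instance, $\Lambda(4/3)=11.19\ldots$ and $\Lambda(2)=4$.

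Our main result (Theorem 3.3) concerns a large ocean arranged in pools of size $l$, whose ratio is about $l$. After finitely many players enter, improving moves can bring the ratio arbitrarily close to $\Lambda(l)$, and asymptotically no further. The number of newcomers does not depend on the size of the ocean, and later improving moves cannot undo the loss. So the best guarantee for such partitions that survives entry is $e$. Below $e$, a better starting point has a worse worst case.

For $l\in[4/3,1.35]$, we give games in which **one** newcomer, holding half the threshold, causes the same loss (Theorem 3.7). These games satisfy the assumptions of the $4/3$ theorem, and we start at the equilibrium constructed in its proof. At $l=4/3$, more than 88% of the pools can disappear.

In these two results an adversary chooses who moves and where, subject to every move being strictly improving. In the atomic model we remove the adversary (Theorem 3.8). We construct equilibria with $T+1$ pools, against an optimum of $T+3$, such that after one newcomer joins her best pool, *every* maximal best-response path ends with two pools. This example uses pools that are exactly at the threshold. Proposition 3.9 bounds the loss for arbitrary stakes when pools have a margin.

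Finally, improving moves never reduce the number of winning pools under proportional sharing (Proposition 4.1). The two schemes are therefore much further apart under entry than their Prices of Stability suggest.

### 1.2 Related Work

Oceanic games are due to Milnor and Shapley [1978]. The game we study, and the equilibria with one large player per pool, come from Kiayias et al. [2025]. Their results are static and are consistent with ours. To our knowledge, the loss under improving moves in their Shapley game has not been determined before. The atomic game with proportional sharing is the selfish bin covering game of Cao and Yang [2009], who show that an equilibrium can be obtained without losing covered bins.

Our upper bounds use the potential of Hart and Mas-Colell [1989], written as an integral in the manner of Owen's [1972] multilinear extension. It is known that Shapley sharing yields potential games [Ui 2000], and bounding reachable states through a potential is a standard method [Anshelevich et al. 2008]. Our main work is to show that this bound is exact here. The construction borrows the classical idea of a reversible heat engine driving a heat pump.

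Several papers study the fragility of good states in other potential games. Balcan, Blum and Mansour [2009] show that small cost fluctuations, or a single Byzantine player, can lead the dynamics to much worse states. In our setting payoffs are exact, and the newcomers also make only improving moves. Chawla et al. [2016] reach inefficient equilibria of broadcast games through long sequences of arrivals and departures. We use a bounded number of arrivals and no departures.

## 2 Model and definitions

### 2.1 The oceanic model

We follow Kiayias et al. [2025], with threshold $h=1$. There are finitely many *atomic* players, with stakes $a_i\in(0,1)$, and a continuum of non-atomic players, the *ocean*.

**Pools.** A pool $S$ consists of a set $A$ of atomic players and an ocean mass $k\ge0$. Its stake is $m(S)=k+\sum_{i\in A}a_i$. If $m(S)\ge1$, it is *winning* and earns 1. Otherwise it is *losing* and earns 0. An *ocean pool* has $A=\emptyset$.

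**The Shapley scheme.** Each atomic member draws an independent uniform arrival time in $[0,1]$, while the ocean arrives at constant speed. Let $Y_S(p)$ be $pk$ plus the atomic stake that has arrived by time $p$. The reward $\phi_i(S)$ is the probability that $i$ is *pivotal*, meaning that her arrival takes $Y_S$ from below 1 to at least 1.

The ocean shares the rest of the pool's reward. Its reward per unit of stake is the *rate* $r(S)$, defined at $k=0$ as the limit from the right. We use this scheme everywhere except in Section 4.

### 2.2 Improving moves, entry and decentralization

A partition into winning pools is a *Nash equilibrium* if no atomic player gains by moving and no ocean player sees a higher rate elsewhere. During the dynamics, partitions may also contain losing pools.

**Definition 2.1.** An *improving move* is one of the following.

- An atomic player changes pool and strictly increases her reward.
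- An ocean mass $v>0$ *flows* from $S$ to $S'$. For every $x\in[0,v)$, once mass $x$ has moved, the rate of $S'$ must be strictly higher than the rate of $S$.

An *improvement path* is a finite sequence of improving moves. A *newcomer* is an additional atomic player, who starts alone with reward 0.

Let $W(\Pi)$ be the number of winning pools of a partition $\Pi$, and let $OPT$ be its maximum over all partitions of the same players. The *ratio* of $\Pi$ is $OPT/W(\Pi)$.

A player on her own earns nothing, so no improving move opens a new pool. This gives the following.

**Claim 1.** The total number of pools never increases along an improvement path.

**Large oceans.** In an equilibrium, all ocean pools have the same size. We therefore fix $l\ge1$ and a finite list of pools $\Pi_0$, and let $\Pi_t$ consist of $\Pi_0$ and $t$ ocean pools of size $l$. We call one of these $t$ pools *fresh* until a move involves it. With any fixed set of newcomers, both the total stake and $OPT$ are $tl+O(1)$ as $t\to\infty$. In particular, the ratio of $\Pi_t$ tends to $l$.

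## 3 Analysis of the Shapley scheme under entry

### 3.1 Rewards and the potential

For $U\subseteq A$, write $d_U=1-\sum_{i\in U}a_i$ and $b_U(p)=p^{|U|}(1-p)^{|A\setminus U|}$. The ocean takes the pool to the threshold exactly when, for some $U$ with $0<d_U\le k$, the atomic players present at time $d_U/k$ are those of $U$. These events are disjoint, so
$$k\,r(S)=\sum_{U:\ 0<d_U\le k} b_U(d_U/k). \tag{1}$$

A player with stake $1-d$ is said to have *deficit* $d$. The first part of the next lemma appears in [Kiayias et al. 2025, Lemma 3.1].

**Lemma 3.1.** Consider a pool with one atomic player, of deficit $d$, and ocean mass $k>d$.

1. If $k\le1$, she gets $1-d/k$ and the rate is $d/k^2$. If $k\ge1$, she gets $(1-d)/k$ and the rate is $(k-1+d)/k^2$.
2. If $k\le1/2$ and a player with stake $1/2$ joins, the latter gets $d^2/(2k^2)$ and the rate becomes $(1-d/k)\,d/k^2$.

*Proof.* All the rates follow from (1), and in part 1 the atomic player gets the remainder. In part 2, the joining player is pivotal when she arrives after the other atomic player and before time $d/k$. This has probability $(d/k)^2/2$. ∎

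Define
$$P(S)=\int_0^1\frac{\Pr[Y_S(p)\ge1]}{p}\,dp,\qquad \Phi(\Pi)=\sum_{S\in\Pi}P(S).$$

**Lemma 3.2.** Every improving move strictly increases $\Phi$. Losing pools have $P(S)=0$, winning ocean pools have $P(S)=\ln m(S)$, and all winning pools satisfy
$$1-\frac1{m(S)}\le P(S)\le1+\ln m(S).$$

*Proof.* Conditioning on whether $i$ has arrived by time $p$ gives
$$P(S)-P(S\setminus i)=\int_0^1\Pr[1-a_i\le Y_{S\setminus i}(p)<1]\,dp=\phi_i(S).$$
Also, $P(S)=\sum_U\int_0^1 \mathbf 1[pk\ge d_U]\,b_U(p)\,dp/p$. This is continuous and piecewise smooth in $k$, and by (1) its derivative is $r(S)$ at all but finitely many $k$. So both kinds of improving move increase $\Phi$.

The values for losing pools and ocean pools are immediate. Write $m=m(S)$. Markov's inequality gives $\Pr[Y_S(p)\ge1]\le\min(1,pm)$, and integrating yields the upper bound.

For the lower bound, let $z$ be the time at which $Y_S$ reaches 1. Stake at least $m-1$ arrives at or after $z$. An atomic player $i$ does so with probability $\int_0^1\Pr[Y_{S\setminus i}(p)+a_i\ge1]\,dp\le P(S)$. The expected fraction of the ocean that does so is $\int_0^1\Pr[Y_S(p)\ge1]\,dp\le P(S)$. Hence $m-1\le mP(S)$. ∎

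### 3.2 The exact loss in the oceanic model

Our constructions use one gadget. A *cell* is a pool with one atomic player, of deficit $d$, and ocean mass $k\in(d,1/2]$. Its *level* is $s=k/d$. A *visitor* is a player with stake $1/2$. A cell is *occupied* while a visitor is added to it, and *free* otherwise. By Lemma 3.1,
$$\text{free rate}=\frac1{ds^2},\qquad \text{occupied rate}=\frac{1-1/s}{ds^2},\qquad \text{visitor's reward}=\frac1{2s^2}. \tag{2}$$
The occupied rate is decreasing for $s\ge3/2$.

A visitor always prefers a lower level, whatever the deficits are. Her presence lowers the rate of a cell, so ocean players can enter at one rate and later leave for a lower one. The next example shows how this can destroy a pool.

**Example 3.1.** Let $l\in[4/3,1.35]$. A *standard pool* has one atomic player, of deficit $d\le1/3$, and ocean mass $\sqrt{dl}$, so its rate is $1/l$. Take standard pools $S_1,S_2,S_3$ with deficits $1/15$, $1/10$ and $1/3$. Then $S_1$ is a cell with level in $(4,4.5]$, and $S_2$ is a cell with level in $(3.6,3.7)$. The ocean mass of $S_3$ lies in $[2/3,0.671)$.

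Given a visitor whose reward is at most $1/50$, the following moves are improving.

1. The visitor enters $S_1$, where she gets at least $1/40.5$.
2. Ocean flows from $S_1$ to a fresh pool until $S_1$ has level 4, that is, mass $4/15$. The rate of $S_1$ is at most $45/64<1/1.4$, and the receiving pool stays below size $1.4$.
3. The visitor moves to $S_2$, whose level is below 4.
4. Ocean flows from $S_3$ to $S_1$ until $S_3$ has mass $0.65$. The rate of $S_3$ stays below $0.79$. The mass of $S_1$ stays below $0.288$, so its rate stays above $0.8$.
5. The atomic player of $S_3$ now gets $19/39$. She leaves for a fresh pool, where she gets $2/(3l)\ge40/81>19/39$. Pool $S_3$ becomes losing.
6. Less than $0.14$ of ocean flows from $S_3$ to $S_2$, bringing $S_2$ to level 5.

The visitor now gets $1/50$, so she can repeat this with three other standard pools. Each repetition leaves an ocean mass of more than $1/2$ in a losing pool. ∎

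This example uses up three atomic players for each pool it destroys. The main theorem reuses the same players indefinitely, and wastes almost no potential.

**Theorem 3.3.** Fix $l\ge1$ and $\Pi_0$.

1. For every fixed finite set of newcomers, every improvement path from $\Pi_t$ with these newcomers ends at ratio at most $\Lambda(l)+o(1)$ as $t\to\infty$.
2. If $l<e$ and $L<\Lambda(l)$, there is a finite set of newcomers, with stakes in $[1/2,1)$ and depending only on $l$ and $L$, with the following property. For all large $t$, some improvement path from $\Pi_t$ with these newcomers reaches ratio at least $L$, and every continuation keeps the ratio at least $L$.

*Proof of part 1.* We may assume $l>1$. Let $n$ be the number of atomic players and $M=tl+O(1)$ the total stake, both including the newcomers. Initially $\Phi\ge t\ln l>0$. If the path ends with $W$ winning pools, then Lemma 3.2 and the concavity of the logarithm give
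$$t\ln l\le n+W\ln(M/W).$$
So $x=M/W$ satisfies $(\ln x)/x\ge(\ln l)/l-O(1/t)$. Since $(\ln x)/x$ is strictly decreasing on $[e,\infty)$, we get $OPT/W\le x\le\Lambda(l)+o(1)$. ∎

Part 2 needs two lemmas. The first lets us carry out a batch of ocean transfers that raise the rate *on average*, even if some of them lower it.

**Lemma 3.4 (Exchange).** Let $\alpha_1,\dots,\alpha_N\ge0$ and $\beta_1,\dots,\beta_N>0$ satisfy $\sum_i\beta_i>\sum_i\alpha_i$. For every sufficiently small $v>0$, there is a finite collection of cells, called an *exchanger*, with deficits at most $0.03$, exactly one cell occupied, and the following property.

Let $X_1,\dots,X_N,Z_1,\dots,Z_N$ be distinct pools outside the exchanger. Suppose that $X_i$ can lose ocean mass $v$ with its rate staying at most $\alpha_i$, and that $Z_i$ can gain mass $v$ with its rate staying at least $\beta_i$. Then some improvement path removes mass $v$ from each $X_i$, adds mass $v$ to each $Z_i$, and restores every cell to its initial atomic members and ocean mass.

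*Proof.* **Parameters.** Choose $\alpha_i'>\alpha_i$, $\beta_i'\in(0,\beta_i)$ and $\delta>0$ so that all $\alpha_i'$ and $\beta_i'$ exceed $2\delta$, and $\sum_i(\beta_i'-2\delta)>\sum_i\alpha_i'$. Let $\sigma=\max(10,4/\delta)$ and $\kappa=1-1/\sigma$. Choose $1/2<\mu<\kappa<\lambda<1$, with $\mu$ and $\lambda$ so close to $\kappa$ that
$$\frac{\sum_i(\beta_i'-2\delta)}{1-\mu}>\frac{\sum_i\alpha_i'}{1-\lambda}. \tag{3}$$
For $\rho\ge\delta$, a cell of *type* $\rho$ is one with deficit $1/(\rho\sigma^2)\le1/40$. At level $\sigma$ it has mass at most $1/4$, free rate $\rho$ and occupied rate $\kappa\rho$. Adding mass $v$ raises its level by $v\sigma^2\rho$.

**The chains.** For each $i$, mass $v$ is passed from $X_i$ to $Z_i$ along a separate chain of cells. In order, the chain consists of:

- *descending* cells of types $\alpha_i',\alpha_i'\lambda,\alpha_i'\lambda^2,\dots$, for as long as the type is at least $\delta$;
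- a *buffer* of type $\delta$;
- *ascending* cells of types $\beta_i'\mu^{H-1},\dots,\beta_i'\mu,\beta_i'$, where $H\ge1$ is the largest integer with $\beta_i'\mu^H\ge\delta$.

A descending cell receives the mass while free and releases it while occupied. An ascending cell receives it while occupied and releases it while free. A buffer is always free.

With all cells at level $\sigma$, every transfer goes to a strictly higher rate:

| Transfer | Comparison of rates |
|---|---|
| $X_i$ to the first descending cell | $\alpha_i<\alpha_i'$ |
| descending type $\rho$ to type $\lambda\rho$ | $\kappa\rho<\lambda\rho$ |
| last descending cell, of type $\rho$, to the buffer | $\kappa\rho<\lambda\rho<\delta$ |
| buffer to the first ascending cell | $\delta\le\beta_i'\mu^H<\kappa\beta_i'\mu^{H-1}$ |
| ascending type $\mu\rho$ to type $\rho$ | $\mu\rho<\kappa\rho$ |
| last ascending cell to $Z_i$ | $\beta_i'<\beta_i$ |

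There are finitely many such inequalities, so they persist while all levels are close enough to $\sigma$.

**The visitor's tour.** List the descending and ascending cells as $C_1,\dots,C_K$, chain after chain and in the order above, and let $\rho_j$ be the type of $C_j$. Put $c_j=v\sigma^2\rho_j$ if $C_j$ is ascending, and $c_j=-v\sigma^2\rho_j$ if it is descending. This is the change in the level of $C_j$ during the visitor's stay.

In chain $i$, the descending types sum to less than $\alpha_i'/(1-\lambda)$. Since $\beta_i'\mu^H<\delta/\mu<2\delta$, the ascending types sum to more than $(\beta_i'-2\delta)/(1-\mu)$. By (3),
$$g:=\frac1{K+1}\sum_{j=1}^Kc_j>0.$$
Define
$$s_0^{\rm out}=\sigma,\qquad s_j^{\rm in}=s_{j-1}^{\rm out}-g,\qquad s_j^{\rm out}=s_j^{\rm in}+c_j.$$
Then $s_K^{\rm out}=\sigma+g$. Start each $C_j$ at level $\min(s_j^{\rm in},s_j^{\rm out})$ and each buffer at level $\sigma$. The visitor starts in one more cell $C_0$, of type $\delta$ and level $\sigma$.

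She now visits $C_1,\dots,C_K,C_0$ in this order, and the flows are timed as follows.

- Just before she enters the first cell of chain $i$, that cell receives mass $v$ from $X_i$.
- While she is in a descending cell, it passes mass $v$ to its successor in the chain.
- While she is in an ascending cell, it receives mass $v$ from its predecessor in the chain.
- Just after she leaves the last cell of chain $i$, that cell passes mass $v$ to $Z_i$.

Each cell is thus free or occupied as required. The visitor enters $C_j$ at level $s_j^{\rm in}$ and leaves it at level $s_j^{\rm out}$. Each of her moves, including the return to $C_0$, lowers her level by $g$, and so is improving by (2).

All levels stay within $O(v)$ of $\sigma$, so all flows are improving when $v$ is small. Every cell releases as much as it receives, which restores the exchanger. ∎

The second lemma shows that improving moves can also build an exchanger.

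**Lemma 3.5 (Preparation).** Let $1\le l<e$. Suppose that the following are supplied on request:

- (R1) a fresh ocean pool of size $l$;
- (R2) a free cell with mass $1/2$ and any prescribed deficit $d\le0.03$;
- (R3) a visitor, outside the pools under construction, whose reward is below any prescribed positive number.

Fix any finite collection of ocean pools, of arbitrary sizes, and of cells with deficits at most $0.03$, exactly one of them occupied. Then some improvement path builds this collection using finitely many requests. Every visitor but the last moves to a fresh pool before the next one is requested, and is not needed again.

*Proof.* An *$R$-sink* is a pool that can gain some positive ocean mass with its rate staying above $R$. If we can build one, then by repeating the construction we can build $R$-sinks of any total capacity. A fresh pool is an $R$-sink for $R=0.9/l$.

Suppose that we can build $R$-sinks for some $R\ge0.9/l$, and build enough of them to absorb mass $1/2$. Request a cell with deficit $d=0.009/R\le l/100<0.03$. Its level exceeds 10. Request a visitor with a low enough reward, and let her enter it.

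By (2), the occupied rate is at most $R$ at all levels $s\ge10$. So ocean can flow into the sinks until the level is 10. The visitor then gets $1/200$, and leaves for a fresh pool, where she gets $1/(2l)$. The free cell now has rate $10R/9$, so it is a $1.1R$-sink. By induction, we can build $R$-sinks for every $R$.

We can therefore remove ocean from a pool over any range in which its rate is bounded. In particular, we can shrink fresh pools to size $1/2$, which gives as much ocean at rate 0 as we need. This ocean can flow into any pool whose rate is positive.

Ocean pools have rate at most 1, and positive rate when winning. A free cell of deficit $d$ has rate in $(0,1/d)$. Hence the pools supplied by (R1) and (R2) can be brought to all the prescribed masses. A last visitor then enters the prescribed cell. ∎

*Proof of Theorem 3.3, part 2.* It suffices to reach and keep ratio at least $L-o(1)$ for every $L\in(l,\Lambda(l))$. For such $L$ we have $(\ln L)/L>(\ln l)/l$, which rearranges to
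$$\frac1{L-l}\int_l^L\frac{dx}x>\frac1l\int_1^l\frac{dx}x. \tag{4}$$
The left side is the average rate of an ocean pool that grows from $l$ to $L$. The right side is the average rate of one that shrinks from $l$ to 0, since its rate is 0 below size 1.

**The pipeline.** For a large integer $I$, let $\Delta=l/I$ and $J=\lceil(L-l)/\Delta\rceil$. The *pipeline* consists of the following ocean pools:

- $J$ *donors* of size $i\Delta$, for each $i=1,\dots,I$;
- $I$ *recipients* of size $l+(j-1)\Delta$, for each $j=1,\dots,J$.

There are $N=IJ$ pools of each kind. To a donor of size $i\Delta$, assign as $\alpha$ the largest rate of an ocean pool with size in $[(i-1)\Delta,i\Delta]$. To a recipient of size $l+(j-1)\Delta$, assign $\beta=1/(l+j\Delta)$.

As $I\to\infty$, the averages of the $\beta$'s and of the $\alpha$'s converge to the left and right sides of (4). Fix $I$ so that $\sum\beta>\sum\alpha$. Take an exchanger from Lemma 3.4, with $v$ chosen so that $\Delta/v$ is an integer.

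**Setting up.** We build the pipeline and the exchanger by Lemma 3.5. For (R3), we use a newcomer with stake $1/2$.

For (R2), a newcomer with deficit $d\le0.03$ joins a fresh pool. By Lemma 3.1, for masses in $[1/2,l]$ its rate is at most $\max\{4d,\,1/(4(1-d))\}<1/3$. Winning ocean pools of size below 3 have a higher rate, and $l<3$. So the mass in excess of $1/2$ can flow into finitely many fresh pools.

The newcomers, and the number of pools used so far, do not depend on $t$ or on $\Pi_0$.

**Rounds.** A round applies Lemma 3.4 exactly $\Delta/v$ times, so every donor shrinks by $\Delta$ and every recipient grows by $\Delta$. At its end, $J$ donors have vanished, and $I$ recipients have reached size $L'=l+J\Delta\ge L$. We set those recipients aside. Declaring $J$ fresh pools to be donors and $I$ fresh pools to be recipients restores the pipeline.

Each round thus replaces $I+J$ fresh pools by $I$ pools. Repeat until fewer than $I+J$ fresh pools remain. The total number of pools is then
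$$\frac{I}{I+J}\,t+O(1)=\frac{tl}{L'}+O(1),$$
and by Claim 1 it never increases again. Since $OPT=tl+O(1)$, the proof is complete. ∎

Since $\Lambda(l)>l$ exactly when $l<e$, we obtain a sharp threshold.

**Corollary 3.6.** The partitions $\Pi_t$ retain at least $t-o(t)$ winning pools, for every fixed finite set of newcomers and along every improvement path, if and only if $l\ge e$.

### 3.3 A single newcomer

If $\Pi_0$ consists of standard pools and $l=4/3$, then $\Pi_t$ is the equilibrium constructed in the proof of [Kiayias et al. 2025, Theorem 3.2]. For suitable stakes, the players already in this equilibrium can replace all the newcomers but one.

**Theorem 3.7.** Let $l\in[4/3,1.35]$ and $L<\Lambda(l)$. There is a finite list $\Pi_0$ of standard pools, with atomic stakes in $[2/3,1)$, such that the following holds for all large $t$. The partition $\Pi_t$ is a Nash equilibrium. After one newcomer with stake $1/2$ enters, some improvement path reaches ratio at least $L$, and every continuation keeps the ratio at least $L$.

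*Proof.* We first check that $\Pi_t$ is an equilibrium for any list of standard pools. All rates equal $1/l$, so no ocean player moves. An atomic player $i$ with deficit $d_i\le1/3$ gets $1-\theta_i$, where $\theta_i=\sqrt{d_i/l}\le1/2$. In an ocean pool she would get
$$\frac{1-d_i}{l}\le\frac34-\theta_i^2\le1-\theta_i.$$
The pool of another atomic player $j$ has ocean mass below 1. There, $i$ is pivotal only if she arrives after $j$ and before time $\theta_j$, or before $j$ and after time $d_i$. So she would get at most $1/8+(1-d_i)^2/2$. If $\theta_i\le3/8$, this is at most $5/8\le1-\theta_i$. Otherwise $d_i\ge3/16$, and it is below $1/2\le1-\theta_i$.

The proof of Theorem 3.3 uses newcomers only to serve finitely many requests (R2) and (R3). We serve these requests instead from a *reserve* of ocean held in losing pools.

- For each request (R2), include in $\Pi_0$ a standard pool with the required deficit. It is a cell, and we fill it to mass $1/2$ from the reserve.
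- For (R3), suppose that our one visitor is the only atomic player of a pool with ocean mass $k\ge1$. Its rate is positive and she gets $1/(2k)$. Filling it from the reserve makes her reward as small as required. By Lemma 3.5, she is back in such a pool before the next request.

This needs a finite reserve $V$, independent of $t$. To create it, add to $\Pi_0$ another $\lceil2V\rceil$ copies of the three pools of Example 3.1. The newcomer starts with reward 0, runs that example on each copy, and then moves to a fresh pool. The reserve is now at least $V$, and the rest of the proof of Theorem 3.3 applies unchanged. ∎

### 3.4 Best responses in the atomic model

We now remove the ocean. A *best-response path* is an improvement path in which every mover chooses a pool that maximizes her reward. It is *maximal* if no improving move remains at its end. By Lemma 3.2, no sequence of improving moves in an atomic game is infinite.

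**Theorem 3.8.** For every $T\ge1$, there are an atomic game with $OPT=T+3$, a Nash equilibrium with $T+1$ pools, and one newcomer with the following property. Every maximal best-response path in which the newcomer moves first ends at a Nash equilibrium with exactly two pools.

We describe the construction here and give the proof in Appendix A. Take $q$ large in terms of $T$, and let $q_j=q+T-j$ for $j=0,\dots,T$. Pool $j$ initially consists of a set $B_j$ of *small* players, each with stake $1/q_j$. We set $|B_0|=3q_0$, and $|B_j|=q_j$ for $j\ge1$. The newcomer $w$ has stake $1-1/q_0$.

The newcomer joins pool 1 and takes almost all of its reward. Its members are too small to be pivotal in pools $2,\dots,T$, so they move to pool 0. As they leave, the newcomer's reward falls, until she prefers pool 2. The process then repeats.

Here pools $1,\dots,T$ are exactly at the threshold. A margin above the threshold limits the loss, whatever the stakes are.

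**Proposition 3.9.** Consider any game with total stake $M$, newcomers included, and a partition in which $W_0\ge1$ pools have stake at least $1+\gamma$, where $\gamma>0$. Along every improvement path, the quantity $x=M/W\ge OPT/W$ satisfies
$$\frac{1+\ln x}{x}\ge\frac{\gamma}{1+\gamma}\cdot\frac{W_0}{M}.$$

*Proof.* By Lemma 3.2 and concavity, $W_0\gamma/(1+\gamma)\le\Phi\le W(1+\ln(M/W))$. ∎

As $\gamma\to0$ and $M/W_0\to1$, this bounds the ratio by $(1+o(1))\gamma^{-1}\ln(1/\gamma)$. The function $\Lambda(1+\gamma)$ has the same asymptotics. For small margins, the oceanic construction is therefore asymptotically the worst over all stake distributions.

**Remark 1.** The game of Theorem 3.8 still has good equilibria after $w$ enters. Merging a losing pool into a winning one does not lower $\Phi$, so some maximizer of $\Phi$ has only winning pools and is an equilibrium. Merging the sets $B_j$ in pairs gives potential $\Omega(T)$. The inequality $\Phi\le W(1+\ln(M/W))$ then shows that this maximizer has $\Omega(T)$ pools.

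## 4 Robustness of the proportional sharing scheme

Under proportional sharing, every member of a winning pool $S$ gets $1/m(S)$ per unit of stake. The following observation uses the same comparison as [Kiayias et al. 2025, Section 4].

**Proposition 4.1.** Under proportional sharing, no improving move reduces the number of winning pools.

*Proof.* Suppose that an atomic player $i$ gains by moving from a winning pool $S$ to $S'$. Then $1\le m(S')+a_i<m(S)$. If $S'$ was losing, it becomes winning, so the count does not drop. If $S'$ was winning, then $m(S)-a_i>m(S')\ge1$, so $S$ stays winning.

A flow that made a winning pool losing would pass through a moment at which that pool has stake 1. Its rate would then be 1, which no pool exceeds. ∎

## 5 Conclusions

We have compared the two schemes under entry followed by improving moves.

1. Under Shapley sharing, a large ocean in pools of size $l$ has worst-case ratio exactly $\Lambda(l)$, over finite sets of newcomers and adversarial orders of moves. The best such guarantee is $e$.
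2. In suitable games, one newcomer can take the $4/3$ equilibrium to a ratio above $11.19$.
3. In suitable atomic games, one newcomer who joins her best pool causes an unbounded loss under every order of best responses.
4. Under proportional sharing, the number of winning pools never decreases.

### 5.1 Future work

Our oceanic paths are carefully scheduled, and many of their moves gain very little. We do not claim that they are typical. It remains open whether the threshold $e$ drops when players in the oceanic model use best responses, move in random order, or pay a switching cost. We also do not know whether one newcomer suffices for every $l<e$.

## A Missing proofs from Section 3

We prove Theorem 3.8. Throughout, $T$ is fixed and $q$ is sufficiently large. All small stakes lie in $[1/q_0,1/q]$, and $1/q<2/q_0$. Put
$$\eta=\frac1{3q_0(T+3)^2},\qquad \tau=\lceil\eta^{-1/2}\rceil=\Theta(\sqrt q).$$

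### A.1 Bounds on the rewards

**Lemma A.1.** Consider a pool of small players that contains more than $2q_0$ members of $B_0$. Every member gets at least $\eta$ and less than $1/q_0$. If $w$ joined, she would get less than $1/2$.

*Proof.* Fix a member and the arrival order of the others. Her stake is below $2/q_0$, and the prefix sums of the others are at least $1/q_0$ apart. So she is pivotal in at most two of her more than $2q_0$ possible positions. Player $w$ would be pivotal only when preceded by between 1 and $q_0-1$ players, which has probability below $1/2$.

For the lower bound, stop a random order when the arrived stake first reaches $1-2/q_0$. It is still below 1, so at least $q_0+2$ members of $B_0$ are yet to arrive, among at most $(T+3)q_0$ players. With probability at least $(T+3)^{-2}$, the next two arrivals belong to $B_0$, and then one of them is pivotal. By symmetry, each member of $B_0$ in the pool gets at least $\eta$. Members with larger stakes get no less. ∎

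**Lemma A.2.** Consider a pool of $w$ and $c$ small players, where $1\le c\le q_0+1$.

1. If the small players have total stake below 1, then $w$ gets $c/(c+1)$. If they are exactly $B_j$ with $j\ge1$, then she gets $(q_j-1)/(q_j+1)$.
2. A small player gets $1/(c(c+1))$ if $c<q$, and she gets less than $\eta$ if $c>\tau$.

*Proof.* Player $w$ is pivotal exactly when she is preceded by a nonempty set of stake below 1. This gives part 1.

A small player is pivotal if she is preceded by $w$ alone, which has probability $1/(c(c+1))$. Otherwise she can be pivotal only if at least $q-1$ small players precede her and $w$ follows her. This is impossible for $c<q$. For $c\ge q$, it places both her and $w$ in the last $T+3$ positions, so her reward is $O(1/q^2)<\eta$. Finally, $1/(c(c+1))<\eta$ whenever $c>\tau$. ∎

### A.2 Proof of Theorem 3.8

**The initial equilibrium.** The total stake is $T+3$, and splitting $B_0$ into three pools shows that $OPT=T+3$.

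A member of $B_j$ who joins $B_i$ with $i>j$ is never pivotal, because her stake is below $1/q_i$. If $i<j$, she is pivotal in exactly one position and gets $1/(|B_i|+1)<1/q_j$. So the initial partition is an equilibrium. By Lemmas A.1 and A.2, the first move of $w$ is to pool 1.

**The invariant.** Pools keep their numbers as their members change. We claim that from then on there is always an index $j\in\{0,\dots,T\}$ for which the following hold.

- (I1) For $i>j$, the small players of pool $i$ are exactly $B_i$.
- (I2) Player $w$ is in one of the pools $1,\dots,\min(j+1,T)$, together with $c\ge1$ small players.
- (I3) In each of the pools $1,\dots,j$, the small players have total stake below 1, and at most $\tau$ of them belong to $B_0$. If $w$ is not in that pool, they number at most $q_0/2$.
- (I4) If $j<T$, then $(c+1)(c+2)>q_0$.

After the first move, these hold with $j=0$. Call a pool $i>j$ *intact* if it does not contain $w$.

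The invariant implies $c\le q_0$. It also implies that pool 0 contains at least $3q_0-T\tau>2q_0$ members of $B_0$. So Lemma A.1 applies to pool 0, also after a small player joins it, and every best response of a small player pays at least $\eta$.

**Moves of small players.** The pools among $1,\dots,j$ that do not contain $w$ would remain losing after the arrival of one small player. So no small player moves to them.

A member of an intact pool gets more than $1/q_0$. Pool 0 offers her less. So does the pool of $w$, by (I4) and Lemma A.2. The other intact pools offer no gain, as in the initial equilibrium. Hence she does not move.

Every other small player has a smaller stake than all members of intact pools, and would get 0 in those pools. She therefore moves to the pool of $w$ or to pool 0.

- Suppose that she joins the pool of $w$. By Lemma A.2, it then has at most $\tau$ small players. So it is among $1,\dots,j$, and the invariant is preserved.
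- Suppose that she leaves the pool of $w$ for pool 0. Her reward was below $1/q_0$, so $c(c+1)>q_0$ before the move. Thus (I2) and (I4) hold after it. If she left pool $j+1$, we increase $j$ by one, and (I3) holds for that pool.
- Any other move to pool 0 only shrinks a losing pool.

**Moves of $w$.** She gets at least $1/2$, so she never moves to pool 0. Define the *score* of pool $i$ as its number of small players if $1\le i\le j$, and as $(q_i-1)/2$ if $i>j$. By Lemma A.2, a pool of score $s$ pays her $s/(s+1)$. So she moves to a pool of maximum score, and that score is strictly above the score of her current pool.

Among the pools $i>j$, pool $j+1$ has the highest score, so (I2) is preserved. All pools without $w$ have score at most $q_0/2$. The pool she leaves therefore has score below $q_0/2$, which preserves (I3). If $j<T$, her new pool has score at least $(q-1)/2$, which gives (I4).

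**The final partition.** Suppose that no improving move remains. The pools among $1,\dots,j$ without $w$ are empty, since their members would move to pool 0. For the same reason, $c\le\tau$. So the pool of $w$ is among $1,\dots,j$, and its score is below $(q-1)/2$.

If $j<T$, she would move to pool $j+1$. Hence $j=T$, and only pool 0 and the pool of $w$ remain. Both are winning, so they form a Nash equilibrium with two pools. ∎
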